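# SHARP CONVERGENCE THRESHOLDS FOR GREEDY HYPERGRADIENTS WITH STRONGLY CONVEX LOSSES AND FULL-RANK COUPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The greedy hypergradient is a discounted sum of one-step gradients along the inner trajectory. It is known to be a descent direction when, among other conditions, the training Hessian is the identity. We determine how far the Hessian can depart from the identity before the method stops converging. We assume that both losses are smooth and strongly convex in the model parameters, that the validation loss does not involve the hyperparameters, and that the mixed derivative of the training loss is Lipschitz, bounded and uniformly of full row rank. With warm starts, for every horizon and discount, we find the sharp region of condition numbers in which outer gradient descent converges from every initial point for all sufficiently small steps. If the three relevant condition numbers share a bound $\kappa$, the threshold is $\kappa\approx5.83$ in general, $\kappa\approx8.35$ when the mixed derivative does not depend on the model parameters, and $\kappa\approx9.90$ when it is constant. Beyond the first two thresholds we construct attracting limit cycles. Beyond the third, one planar quadratic problem diverges for every horizon, discount and constant outer step. With cold starts the same thresholds apply at long horizons, up to an error that vanishes as the horizon grows.

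## 1 INTRODUCTION

Gradient-based hyperparameter optimization requires the derivative of a validation loss through a training run. Exact differentiation is costly in time or memory (Franceschi et al., 2017), and implicit differentiation needs a linear solve with the training Hessian (Lorraine et al., 2020). The $T1-T2$ method (Luketina et al., 2016) avoids both by differentiating only the last training step. The paper *Generalized Greedy Gradient-Based Hyperparameter Optimization*, which we call GGH, extends it by summing one-step gradients over all $T$ steps with a discount $\gamma$.

GGH proves sufficient descent when the training Hessian equals the identity, and notes that this assumption is unrealistic. We ask how much of the assumption is needed for the hyperparameters to converge, and whether a good choice of $T$ and $\gamma$ can compensate for dropping it.

We work with strongly convex losses and keep the full-rank condition of GGH (Assumption 4.1). Let $\kappa_1,\kappa_2,\kappa_3$ be uniform condition numbers of the training Hessian, the validation Hessian and $CC^\top$, where $-C$ is the mixed derivative of the training loss. Put $c_j=2\sqrt{\kappa_j}/(1+\kappa_j)$. Our contributions are the following.

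1. For constant $C$, we show that the warm-started method converges on every problem, for all sufficiently small outer steps, **if and only if**
$$c_1^2+c_2^2+c_3^2>1.$$
The condition involves neither $T$ nor $\gamma$. It applies to nonquadratic losses in every dimension, including problems on which the method follows ascent directions.

2. We show that the sharp condition becomes $c_1^2+c_2^2+c_3^2-c_1^2c_2^2>1$ when $C$ may depend on the hyperparameters, and $c_1^2+c_3^2>1$ when it may also depend on the model parameters. In these two classes we leave the case of equality open. The counterexamples are limit cycles, which a local analysis at the solution cannot detect.

3. We obtain the same thresholds for cold starts with a long horizon, where convergence holds up to a horizon-dependent error.

Section 2 reviews earlier work and Section 3 defines the method. Section 4 states the results and Section 5 illustrates them. Section 6 lists open questions. All proofs are in the appendix.

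## 2 RELATED WORK

**Hessian-Free Hypergradients.** Shaban et al. (2019) analyze truncated differentiation, and Bolte et al. (2023) bound the error of one-step differentiation. Fung et al. (2022) prove that Jacobian-free backpropagation gives descent if $\kappa_3$ is at most the reciprocal of the inner contraction factor. Gelphman et al. (2026) prove convergence of a stochastic version for optimal control. These arguments, like that of GGH, rest on closeness to or alignment with the true gradient. Two of our three convergence regions extend past the point where alignment fails.

**Products of Positive Definite Matrices.** Strang (1962) found the sharp spectral condition under which a product of two positive definite matrices has a positive definite symmetric part. Gustafson (1968) treated this question through operator angles. The condition is $c_1^2+c_3^2>1$ in our notation, so sufficiency in our most general class rests on a classical inequality. The new result for that class is the limit cycle. Products of three or more positive definite matrices can produce rotations (Ballantine, 1968; Abdelgalil & Georgiou, 2025), and our quadratic counterexample uses this effect.

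**Lyapunov Analysis.** For $C=I$, the long-horizon method is mirror descent (Nemirovski & Yudin, 1983). Our potentials combine function values with quadratic forms, as in the Lur'e–Postnikov tradition of control theory. Lessard et al. (2016) apply related control methods to optimization. Their heavy-ball example shows that convergence on all quadratics need not extend to all strongly convex functions. For constant $C$ we prove that it does extend. The cutoff used for our limit cycles is a special case of Gromov's local flexibility principle (Bär & Hanke, 2022).

Table 1 compares the guarantees.

Table 1: Conditions for Hessian-free hypergradients. The last column is the threshold when $\kappa_1=\kappa_2=\kappa_3$. For Fung et al. we use the best contraction factor of gradient descent.

| Result | Conclusion | Condition | Threshold |
|---|---|---|---|
| GGH | descent | $\kappa_1=1$ | $1$ |
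| Fung et al. (2022) | descent | $\kappa_3(\kappa_1-1)\le\kappa_1+1$ | $2.41$ |
| From Strang (1962) | descent as $T\to\infty$ | $c_1^2+c_3^2>1$ | $5.83$ |
| Ours, $C(w,\alpha)$ | convergence, sharp | $c_1^2+c_3^2>1$ | $5.83$ |
| Ours, $C(\alpha)$ | convergence, sharp | $c_1^2+c_2^2+c_3^2-c_1^2c_2^2>1$ | $8.35$ |
| Ours, constant $C$ | convergence, sharp | $c_1^2+c_2^2+c_3^2>1$ | $9.90$ |

## 3 BACKGROUND

Let $w\in\mathbb R^P$ be the model parameters and $\alpha\in\mathbb R^N$ the hyperparameters. Gradients are column vectors. Write $f(w)=\mathcal L_{\rm val}(w)$ and
$$H(w,\alpha)=\nabla_w^2\mathcal L_{\rm train}(w,\alpha),\qquad C(w,\alpha)=-\partial_\alpha\nabla_w\mathcal L_{\rm train}(w,\alpha).$$
The inner iteration is $w_t=w_{t-1}-\eta\nabla_w\mathcal L_{\rm train}(w_{t-1},\alpha)$ for $t=1,\dots,T$. The matrix $\mathbf B_t$ of GGH equals $\eta C(w_{t-1},\alpha)$. Up to a positive factor, the greedy hypergradient is therefore
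$$\hat F=\sum_{t=1}^T\pi_t\,C(w_{t-1},\alpha)^\top\nabla f(w_t),\qquad \pi_t=\frac{\gamma^{T-t}}{\sum_{j=1}^T\gamma^{T-j}},\qquad\gamma\in[0,1].\tag{1}$$
With the convention $0^0=1$, the choice $\gamma=0$ gives $T1-T2$. The outer iteration is
$$\alpha_{k+1}=\alpha_k-\beta\hat F_k,\qquad\beta>0.\tag{2}$$

With a *cold start*, as in the formulation of GGH, every inner run begins at the same $w_0$. With a *warm start*, as in $T1-T2$, each run begins where the previous one ended.

Let $w^*$ minimize $f$, and let $w_\infty(\alpha)$ minimize $\mathcal L_{\rm train}(\cdot,\alpha)$. We measure performance by the excess validation loss $\mathcal E_k=f(w_T)-f(w^*)$ at outer step $k$. We also use the limiting direction and two distances:
$$F(\alpha)=C(w_\infty,\alpha)^\top\nabla f(w_\infty),\qquad r=\|w_\infty-w^*\|,\qquad\tau=\|w_0-w_\infty\|.$$

## 4 THE THRESHOLDS

### 4.1 Three Problem Classes

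Fix $\kappa_1,\kappa_2,\kappa_3\ge1$ and put $\ell_j=\sqrt{\kappa_j}$.

**Assumption 4.1.** *Both losses are twice continuously differentiable, $f$ does not depend on $\alpha$, and the following hold everywhere:*

1. *The spectrum of $H$ lies in $[1/\ell_1,\ell_1]$, and $0<\eta\le1/\ell_1$.*
2. *The spectrum of $\nabla^2f$ lies in $[1/\ell_2,\ell_2]$.*
3. *The spectrum of $CC^\top$ lies in $[1/\ell_3,\ell_3]$.*
4. *$C$ is $L_C$-Lipschitz in $(w,\alpha)$ for some finite $L_C$.*

Centering the intervals at $1$ loses no generality, since rescaling the losses and $\alpha$ only rescales the step sizes. Items 2 and 3 and the Lipschitz dependence on $w$ are assumptions of GGH. We add Lipschitz dependence on $\alpha$. We replace the identity Hessian by item 1, and we do not need the bounded domain or the overfitting condition of GGH.

Define $\theta_j\in[0,\pi/2)$ by
$$c_j=\cos\theta_j=\frac{2}{\ell_j+1/\ell_j},\qquad s_j=\sin\theta_j=\frac{\kappa_j-1}{\kappa_j+1}.$$
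We consider three nested classes of problems satisfying Assumption 4.1, in arbitrary dimensions. Each has a *margin* $\Delta$.

| Class | Restriction | Margin |
|---|---|---|
| general | none | $\Delta_{\rm gen}=c_3^2-s_1^2$ |
| separable | $C$ does not depend on $w$ | $\Delta_{\rm sep}=c_3^2-s_1^2s_2^2$ |
| bilinear | $C$ is constant | $\Delta_{\rm bil}=c_3^2-s_1^2+c_2^2$ |

Positivity of these margins gives the last three rows of Table 1. The separable class corresponds to $C_B=0$ in GGH.

We need two elementary estimates. The first is a form of the Kantorovich inequality.

**Lemma 4.2.** *Let $x'=Xx$, where $X$ is symmetric with spectrum in $[1/\ell_j,\ell_j]$. Then*
$$2\langle x,x'\rangle\ge c_j(\|x\|^2+\|x'\|^2),\qquad\|x'-c_jx\|\le s_j\|x'\|.$$
*If $x\neq0$, the angle between $x$ and $x'$ is at most $\theta_j$.*

**Lemma 4.3.** *Under Assumption 4.1, put $\rho=1-\eta/\ell_1$ and $\varepsilon=\sum_t\pi_t\rho^{t-1}$. Then $\rho^T\le\varepsilon\le\min\{1,1/(T(1-\rho))\}$, and*
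$$\|w_T-w_\infty\|\le\rho^T\tau,\qquad\|\hat F-F\|\le\ell_2(\sqrt{\ell_3}+L_Cr)\,\varepsilon\tau.\tag{3}$$
*With warm starts,*
$$\tau_{k+1}\le\rho^T\tau_k+\ell_1\sqrt{\ell_3}\,\beta\|\hat F_k\|.\tag{4}$$

### 4.2 Convergence for a Positive Margin

The true hypergradient of $f(w_\infty(\alpha))$ is $C^\top H^{-1}u$, where $u=\nabla f(w_\infty)$. Its inner product with $F$ is $\langle H^{-1}u,CC^\top u\rangle$. By Strang's theorem this can be negative whenever $\Delta_{\rm gen}<0$, even on bilinear problems. For the two smaller classes we therefore need a potential other than the validation loss.

Translate so that $w^*=0$ and $f(0)=0$. For a separable problem, put $z(\alpha)=-\nabla_w\mathcal L_{\rm train}(0,\alpha)$. Then
$$\nabla_w\mathcal L_{\rm train}(w,\alpha)=\nabla g(w)-z(\alpha)$$
for a function $g$ with $g(0)=0$, $\nabla g(0)=0$ and $\nabla^2g=H$. Let $g^*$ be its convex conjugate. With $q=c_2^2+c_3^2$ and $K=CC^\top$, define the following functions of independent variables $(z,w)$:
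$$\mathcal W_{\rm gen}=f(w),\qquad\mathcal W_{\rm sep}=c_1f(w)+c_2g^*(z)-\tfrac{c_1c_2}{2}\|w\|^2,$$
$$\mathcal W_{\rm bil}=qc_1\Big[\tfrac{c_2}{2}\langle z,K^{-1}z\rangle+c_3f(w)\Big]+c_2c_3\Big[g^*(z)+c_1^2g(w)-\tfrac{c_1}{2}\big(\|z\|^2+\|w\|^2\big)\Big].$$

**Lemma 4.4.** *Consider a problem in one of the three classes, with potential $\mathcal W$ and margin $\Delta>0$. Evaluate all quantities at $w=w_\infty(\alpha)$ and $z=z(\alpha)$. Let $u=\nabla f(w)$, $v=CC^\top u$ and $y=X^{-1}v$, where $X$ is any symmetric matrix with spectrum in $[1/\ell_1,\ell_1]$. Then*
$$a_0r^2\le\mathcal W\le A_0r^2,\qquad\mathcal D:=\langle\nabla_z\mathcal W,v\rangle+\langle\nabla_w\mathcal W,y\rangle\ge a_0\Delta r^2,$$
*where $a_0,A_0>0$ depend only on an upper bound for the $\kappa_j$.*

**Theorem 4.5.** *Consider a problem in one of the three classes, with margin $\Delta>0$. Let $R=\|w_\infty(\alpha_0)-w^*\|+\|w_0-w^*\|$ at initialization. There are $a,A>0$, depending only on upper bounds for the $\kappa_j$ and for $L_CR$, such that the following hold for all $T\ge1$ and $\gamma\in[0,1]$.*

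1. *With warm starts, if $\beta\le a\Delta(1-\rho^T)$, then $\mathcal E_k\le A(1-a\Delta\beta)^kR^2$.*
2. *With cold starts, if $\beta\le a\Delta$ and $\varepsilon\le a\Delta$, then $\mathcal E_k\le A\big[(1-a\Delta\beta)^k+\varepsilon^2/\Delta^2\big]R^2$.*

No constant depends on the dimension. In the bilinear class $L_C=0$, so one step size works for all initial points. By Lemma 4.3, $\varepsilon\to0$ as $T\to\infty$, uniformly in $\gamma$. For an identity Hessian, all three margins are positive.

### 4.3 Counterexamples for a Negative Margin

In both theorems below, $\eta\in(0,1/\ell_1]$ is arbitrary and the problem does not depend on it.

**Theorem 4.6.** *If $\Delta_{\rm bil}\le0$, there is a bilinear problem with quadratic losses and $P=N=2$ with the following properties.*

1. *With warm starts, for every $T\ge1$, $\gamma\in[0,1]$ and $\beta>0$, the sequence $\mathcal E_k$ fails to converge to zero for almost every $(w_0,\alpha_0)$. If $\Delta_{\rm bil}<0$, it is unbounded for almost every $(w_0,\alpha_0)$.*
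2. *If $\Delta_{\rm bil}<0$, there is $T_0$ such that, with cold starts, $\mathcal E_k$ is unbounded for every $T\ge T_0$, $\gamma\in[0,1]$, $\beta>0$ and $w_0$, and almost every $\alpha_0$.*

**Theorem 4.7.** *If $\Delta_{\rm sep}<0$, there is a smooth separable problem with $P=N=4$ on which the flow $\dot\alpha=-F(\alpha)$ has an attracting periodic orbit. If $\Delta_{\rm gen}<0$, there is such a problem in the general class with $P=N=2$. On these problems, for all $\gamma\in[0,1]$ and all sufficiently small $\beta$,*
$$\mathcal E_k\ge\frac1{32\ell_2}\qquad\text{for all }k$$
*in each of the following cases:*

1. *warm starts, any $T\ge1$, and $(w_0,\alpha_0)$ in a fixed nonempty open set;*
2. *cold starts from any given $w_0$, all sufficiently large $T$, and $\alpha_0$ in a fixed nonempty open set.*

Both problems have $w_\infty(0)=w^*$. Near that solution they coincide with quadratic problems whose matrix $C$ is a multiple of the identity, and Theorem 4.5 applies to those. The failure is thus invisible to linearization at the solution. It is not caused by spurious stationary points either, because $C^\top H^{-1}u$ vanishes only when $w_\infty=w^*$.

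**Corollary 4.8.** *Fix $T\ge1$ and $\gamma\in[0,1]$, and use warm starts. Say that the method converges on a class if, for every problem in it and every initial point, $\mathcal E_k\to0$ for all sufficiently small $\beta$. On each of the three classes, the method converges if $\Delta>0$ and does not converge if $\Delta<0$. On the bilinear class it also fails to converge if $\Delta=0$.*

## 5 EXAMPLES

### 5.1 Equal Condition Numbers

For $\kappa_1=\kappa_2=\kappa_3=\kappa$, the three margins vanish at
$$3+2\sqrt2\approx5.83,\qquad(\varphi+\sqrt\varphi)^2\approx8.35,\qquad5+2\sqrt6\approx9.90,$$
where $\varphi$ is the golden ratio.

### 5.2 Toy Problem

Take $\mathcal L_{\rm train}=\frac12w^\top Hw-w^\top K^{1/2}\alpha$ and $f=\frac12w^\top Vw$. Let $H^{-1}$, $V$ and $K$ be copies of $\kappa^{-1/2}\operatorname{diag}(\kappa,1)$ with principal axes rotated by $0^\circ$, $60^\circ$ and $120^\circ$. For $\kappa=10$ the margin is $\Delta_{\rm bil}=-1/121$, and this is the problem of Theorem 4.6. Its warm-started iteration diverges however $T$, $\gamma$ and $\beta$ are tuned. For $\kappa=9$, Theorem 4.5 covers it, together with every nonquadratic bilinear problem obeying the same bounds.

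This family also shows that the dependence of the rate on $\Delta_{\rm bil}$ has the right order in the long-horizon limit. There the iteration is $z_{k+1}=(I-\beta M)z_k$ with $M=KVH^{-1}$. By equation (9) in the appendix, its squared spectral radius is at least
$$\det(I-\beta M)=1-\beta\operatorname{tr}M+\beta^2\ge1-\frac{\Delta_{\rm bil}^2}{4c_1^6}.$$
As $\kappa\uparrow5+2\sqrt6$, this matches the factor $1-a^2\Delta_{\rm bil}^2$ from Theorem 4.5.

## 6 FUTURE WORK AND EXTENSIONS

**Boundary Cases and Large Steps.** We have not settled $\Delta_{\rm gen}=0$ or $\Delta_{\rm sep}=0$. The limit cycles are shown to trap small outer steps only, whereas Theorem 4.6 covers every constant step.

**Short Horizons with Cold Starts.** For $T=1$, the cold-started greedy hypergradient is the exact gradient of the one-step objective. Some lower bound on $T$ is therefore needed for the cold-start divergence result. The threshold at intermediate horizons remains open.

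**Other Outer Optimizers.** Our results concern the update (2). Momentum, extrapolation and adaptive preconditioning may have different thresholds.

## 7 CONCLUSION

For strongly convex losses with full-rank coupling, the identity Hessian can be replaced by an explicit inequality between three condition numbers. The inequality depends on how the coupling is allowed to vary, and it is sharp in each of the three classes, up to the boundary in two of them. With warm starts and small outer steps, aggregating greedy gradients gives the same worst-case convergence thresholds as $T1-T2$.

## REFERENCES

M. Abdelgalil and T. T. Georgiou. On the factorization of matrices into products of positive definite ones. arXiv:2507.12560, 2025.

C. S. Ballantine. Products of positive definite matrices. II. *Pacific J. Math.*, 24, 1968.

C. Bär and B. Hanke. Local flexibility for open partial differential relations. *Comm. Pure Appl. Math.*, 75, 2022.

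J. Bolte, E. Pauwels, and S. Vaiter. One-step differentiation of iterative algorithms. *NeurIPS*, 2023.

L. Franceschi, M. Donini, P. Frasconi, and M. Pontil. Forward and reverse gradient-based hyperparameter optimization. *ICML*, 2017.

S. Wu Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, and W. Yin. JFB: Jacobian-free backpropagation for implicit networks. *AAAI*, 2022.

E. Gelphman, D. Verma, N. T. Yang, S. Osher, and S. Wu Fung. On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921, 2026.

[GGH] *Generalized Greedy Gradient-Based Hyperparameter Optimization.* Manuscript.

K. Gustafson. The angle of an operator and positive operator products. *Bull. Amer. Math. Soc.*, 74, 1968.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 2016.

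J. Lorraine, P. Vicol, and D. Duvenaud. Optimizing millions of hyperparameters by implicit differentiation. *AISTATS*, 2020.

J. Luketina, M. Berglund, K. Greff, and T. Raiko. Scalable gradient-based tuning of continuous regularization hyperparameters. *ICML*, 2016.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

A. Shaban, C.-A. Cheng, N. Hatch, and B. Boots. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.

W. G. Strang. Eigenvalues of Jordan products. *Amer. Math. Monthly*, 69, 1962.

# A APPENDIX

## A.1 PROOFS OF THE CONVERGENCE RESULTS

*Proof of Lemma 4.2.* Expanding $\langle x,(X-I/\ell_j)(\ell_jI-X)x\rangle\ge0$ gives the first inequality. Substituting it into the expansion of $\|x'-c_jx\|^2$ gives the second. The first also implies $\langle x,x'\rangle\ge c_j\|x\|\|x'\|$, which is the angle bound. $\square$

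*Proof of Lemma 4.3.* The number $\varepsilon$ is an average of numbers in $[\rho^T,1]$. Since $\pi_t$ is nondecreasing and $\rho^{t-1}$ is nonincreasing, Chebyshev's sum inequality gives $\varepsilon\le T^{-1}\sum_t\rho^{t-1}\le1/(T(1-\rho))$.

The inner map has Jacobian $I-\eta H$, of norm at most $\rho$. Hence $\|w_t-w_\infty\|\le\rho^t\tau$. The vector $C(w_{t-1},\alpha)^\top\nabla f(w_t)$ therefore differs from $F$ by at most
$$\sqrt{\ell_3}\,\ell_2\rho^t\tau+L_C\rho^{t-1}\tau\,\ell_2r.$$
Averaging proves (3).

Consider an outer step $\alpha_+=\alpha-\beta\hat F$, and write $w=w_\infty(\alpha)$, $w_+=w_\infty(\alpha_+)$. Let $\bar C$ be the average of $C(w,\cdot)$ over $[\alpha,\alpha_+]$, and let $\bar H$ be the average of $H(\cdot,\alpha_+)$ over $[w,w_+]$. Subtracting the two optimality conditions gives $\bar H(w_+-w)=\bar C(\alpha_+-\alpha)$, that is,
$$w_+=w-\beta\bar H^{-1}\bar C\hat F.\tag{5}$$
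The spectrum of $\bar H$ lies in $[1/\ell_1,\ell_1]$, and $\|\bar C\|\le\sqrt{\ell_3}$. The triangle inequality now gives (4). $\square$

*Proof of Lemma 4.4.* Assume $w\ne0$, since otherwise all quantities vanish. The vector $u$ is the image of $w$ under an averaged Hessian of $f$. Thus Lemma 4.2 applies to $(w,u)$ with $j=2$, to $(u,v)$ with $j=3$, and to $(v,y)$ with $j=1$. In the two smaller classes $z=\nabla g(w)$, so it also applies to $(z,w)$ with $j=1$. Each pair may be taken in either order. In those classes we also have $\nabla g^*(z)=w$ and $g(w)+g^*(z)=\langle z,w\rangle$.

Each potential vanishes at the origin together with its gradient, and its gradient is Lipschitz with a constant controlled by the $\kappa_j$. Since $\|z\|\le\ell_1r$ whenever $z$ is used, this gives $\mathcal W\le A_0r^2$. The norms of $u,v,y$ are comparable to $r$. We will use the identity
$$1/\ell_j=\tfrac{c_j}{2}(1+1/\kappa_j).\tag{6}$$

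*General class.* Strong convexity gives $\mathcal W\ge r^2/(2\ell_2)$. The angle between $u$ and $y$ is at most $\theta_1+\theta_3$. Since $\cos(\theta_1+\theta_3)\cos(\theta_1-\theta_3)=\Delta_{\rm gen}>0$,
$$\mathcal D=\langle u,y\rangle\ge\cos(\theta_1+\theta_3)\|u\|\|y\|\ge\Delta_{\rm gen}\|u\|\|y\|.$$

*Separable class.* Strong convexity gives $0=g(0)\ge g(w)-\langle z,w\rangle+r^2/(2\ell_1)$, so $g^*(z)\ge r^2/(2\ell_1)$. By (6),
$$\mathcal W\ge\frac{r^2}{2}\Big(\frac{c_1}{\ell_2}+\frac{c_2}{\ell_1}-c_1c_2\Big)=\frac{c_1c_2}{4}\Big(\frac1{\kappa_1}+\frac1{\kappa_2}\Big)r^2.$$
Differentiating and applying Lemma 4.2 gives
$$\begin{aligned}\mathcal D&=c_2\langle w,v\rangle+c_1\langle u-c_2w,y\rangle\\&=\langle u,v\rangle-\langle u-c_2w,\;v-c_1y\rangle\\&\ge(c_3-s_1s_2)\|u\|\|v\|\ge\tfrac12\Delta_{\rm sep}\|u\|\|v\|.\end{aligned}$$

*Bilinear class: the bound on $\mathcal D$.* Put $m=w-c_1z$ and $b=v-c_1y$. Lemma 4.2 gives $\|m\|\le s_1\|w\|$ and $\|b\|\le s_1\|v\|$. Differentiating and using $K^{-1}v=u$,
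$$\mathcal D=qc_1c_2\langle u,z\rangle+qc_1c_3\langle u,y\rangle+c_2c_3\langle m,b\rangle.$$
Substitute $c_1z=w-m$ and $c_1y=v-b$, and complete the square:
$$2\mathcal D=\|qu-c_2m-c_3b\|^2+q\big(2c_2\langle u,w\rangle+2c_3\langle u,v\rangle-q\|u\|^2\big)-c_2^2\|m\|^2-c_3^2\|b\|^2.$$
By Lemma 4.2, the expression in parentheses is at least $c_2^2\|w\|^2+c_3^2\|v\|^2$. Since $q-s_1^2=\Delta_{\rm bil}$,
$$2\mathcal D\ge\Delta_{\rm bil}\big(c_2^2\|w\|^2+c_3^2\|v\|^2\big).$$

*Bilinear class: the lower bound on $\mathcal W$.* Put $\Sigma=2\langle z,w\rangle-c_1(\|z\|^2+\|w\|^2)\ge0$. By (6),
$$\langle z,K^{-1}z\rangle\ge\tfrac{c_3}{2}\|z\|^2,\qquad f(w)\ge\tfrac{c_2}{4}(1+1/\kappa_2)r^2.$$
Using $q\ge s_1^2$, we obtain
$$\begin{aligned}\frac{\mathcal W}{c_2c_3}-\frac{qc_1}{4\kappa_2}r^2&\ge g^*(z)+c_1^2g(w)-\frac{c_1(1+c_1^2)}4\big(\|z\|^2+\|w\|^2\big)\\&=\frac{1+c_1^2}{4}\Sigma+\frac{s_1^2}{2}\big(g^*(z)-g(w)\big).\end{aligned}\tag{7}$$
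It remains to show that the right side is nonnegative. This is clear if $s_1=0$.

Otherwise, $\tilde g=g-\|\cdot\|^2/(2\ell_1)$ is convex and $L$-smooth with $L=\ell_1-1/\ell_1=2s_1/c_1$. Its gradient at $w$ is $\tilde z=z-w/\ell_1$, and its gradient at $0$ vanishes. The standard inequality for smooth convex functions (Nesterov, 2004, Theorem 2.1.5) gives
$$0=\tilde g(0)\ge\tilde g(w)-\langle\tilde z,w\rangle+\|\tilde z\|^2/(2L).$$
Consequently,
$$g^*(z)-g(w)=\langle\tilde z,w\rangle-2\tilde g(w)\ge-\frac{\langle z-w/\ell_1,\;\ell_1w-z\rangle}{L}=-\frac{\Sigma}{2s_1}.$$
The right side of (7) is thus at least $(1+c_1^2-s_1)\Sigma/4\ge0$. $\square$

*Proof of Theorem 4.5.* Let $W_k$ be the potential evaluated at $\alpha_k$. We first analyze a step at which $W_k\le(A_0+1)R^2$, and then check inductively that this bound persists. At such a step $r_k^2\le(A_0+1)R^2/a_0$, so $L_Cr_k$ is bounded in terms of $L_CR$ and the $\kappa_j$. Below, $a_i,A_i$ and implied constants depend only on the bounds in the statement.

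Drop the index $k$ and put $\delta=\|\hat F-F\|$. By (3), $\delta=O(\varepsilon\tau)$, and $\|\hat F\|=O(r+\delta)$. Set $\tilde v=\bar C\hat F$. Equation (5) reads $w_+=w-\beta\bar H^{-1}\tilde v$. In the two smaller classes we also have $z_+=z-\beta\tilde v$. Since $v=CF$ and $\|\bar C-C\|\le L_C\beta\|\hat F\|$,
$$\|\tilde v-v\|\le\|\bar C\|\delta+\|\bar C-C\|\|F\|=O\big(\delta+\beta(r+\delta)\big).$$
The gradient of $\mathcal W$ is Lipschitz and has norm $O(r)$ at the current point. Lemma 4.4 with $X=\bar H$ therefore gives
$$W_+\le W-a_0\Delta\beta r^2+O\big(\beta r\delta+\beta^2(r^2+\delta^2)\big).$$
Apply Young's inequality to $r\delta$ and recall that $\Delta\le2$. If $\beta/\Delta$ is small enough, then
$$W_+\le W-\tfrac12a_0\Delta\beta r^2+A_1\beta\varepsilon^2\tau^2/\Delta.\tag{8}$$

*Warm starts.* Put $\sigma=1-\rho^T$. If $\beta/\sigma$ is small enough, (4) gives $\tau_+\le(1-\sigma/2)\tau+O(\beta r)$. By convexity of the square,
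$$\tau_+^2\le(1-\sigma/2)\tau^2+A_2\beta^2r^2/\sigma.$$
Add this to (8) and use $\varepsilon\le1$. If $\beta/(\Delta\sigma)$ is small enough, then
$$W_++\tau_+^2\le W+\tau^2-\tfrac14a_0\Delta\beta r^2-\tfrac14\sigma\tau^2\le(1-a_1\Delta\beta)(W+\tau^2).$$
Initially $W+\tau^2\le(A_0+1)R^2$, so the induction hypothesis persists.

*Cold starts.* Here $\tau\le R+r$. If $\varepsilon/\Delta$ is small enough, (8) gives
$$W_+\le(1-a_2\Delta\beta)W+2A_1\beta\varepsilon^2R^2/\Delta.$$
Hence
$$W_k\le(1-a_2\Delta\beta)^kA_0R^2+\frac{2A_1\varepsilon^2}{a_2\Delta^2}R^2.$$
For small enough $\varepsilon/\Delta$ the last term is at most $R^2$, and the induction hypothesis again persists.

In both cases the claim follows from $a_0r_k^2\le W_k$ and $\mathcal E_k\le\frac{\ell_2}{2}(r_k+\varepsilon\tau_k)^2$. $\square$

## A.2 PROOF OF THE QUADRATIC COUNTEREXAMPLE

*Proof of Theorem 4.6.* The hypothesis says $s_1^2+s_2^2+s_3^2\ge2$. For distinct indices $i,j,l$,
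$$s_i+s_j\ge s_i^2+s_j^2\ge2-s_l^2>s_l.$$
There are therefore plane vectors $(x_j,y_j)$ of lengths $s_j$ that sum to zero. Put
$$Z_j=\begin{pmatrix}x_j&y_j\\y_j&-x_j\end{pmatrix},\qquad H^{-1}=\frac{I+Z_1}{c_1},\quad V=\frac{I+Z_2}{c_2},\quad K=\frac{I+Z_3}{c_3}.$$
The last three matrices have eigenvalues $(1\pm s_j)/c_j=\ell_j^{\pm1}$. Thus
$$\mathcal L_{\rm train}=\tfrac12w^\top Hw-w^\top K^{1/2}\alpha,\qquad f=\tfrac12w^\top Vw$$
is a problem in the bilinear class.

Each $Z_j$ is a multiple of a reflection, and so is $Z_3Z_2Z_1$. These matrices have trace zero. Taking the trace of $(Z_1+Z_2+Z_3)^2=0$ gives $\sum_{i<j}\operatorname{tr}(Z_iZ_j)=-\sum_js_j^2$. Hence $M=KVH^{-1}$ satisfies
$$\det M=1,\qquad\operatorname{tr}M^{-1}=\operatorname{tr}M=\frac{2-\sum_js_j^2}{c_1c_2c_3}=\frac{\Delta_{\rm bil}}{c_1c_2c_3}.\tag{9}$$

Let $Q=I-\eta H$, let $E$ be the $T$-th power of $Q$, and let $\bar E=\sum_t\pi_tQ^t$. These matrices commute, and $0\preceq E\preceq\bar E\prec I$. In the variables $x=Hw_0$ and $z=K^{1/2}\alpha$ we have $Hw_t=z+Q^t(x-z)$. Therefore
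$$Hw_T=Ex+(I-E)z,\qquad z_+=z-\beta M\big(\bar Ex+(I-\bar E)z\big).\tag{10}$$

*Warm starts.* Now $x_+=Hw_T$, so (10) defines a linear map $\mathcal T$ on $\mathbb R^4$ with
$$I-\mathcal T=\begin{pmatrix}I-E&0\\0&\beta M\end{pmatrix}\begin{pmatrix}I&-I\\\bar E&I-\bar E\end{pmatrix}.$$
The second factor has inverse $\begin{pmatrix}I-\bar E&I\\-\bar E&I\end{pmatrix}$. Consequently,
$$\operatorname{tr}(I-\mathcal T)^{-1}=\operatorname{tr}\big[(I-\bar E)(I-E)^{-1}\big]+\frac{\operatorname{tr}M^{-1}}\beta\le2+\frac{\Delta_{\rm bil}}{\beta c_1c_2c_3}.$$
Sum the identity $\operatorname{Re}\frac1{1-\lambda}=\frac12+\frac{1-|\lambda|^2}{2|1-\lambda|^2}$ over the four eigenvalues of $\mathcal T$. This yields
$$\sum_\lambda\frac{1-|\lambda|^2}{|1-\lambda|^2}\le\frac{2\Delta_{\rm bil}}{\beta c_1c_2c_3}.$$
Some eigenvalue thus has modulus at least $1$, and greater than $1$ if $\Delta_{\rm bil}<0$.

Pairing with a corresponding left eigenvector shows that, for initial points outside a proper subspace, $(x_k,z_k)$ does not tend to zero, and is unbounded in the strict case. Since $z_k=(I-E)^{-1}(x_{k+1}-Ex_k)$, the same holds for $x_k$ alone. Finally, $\mathcal E_k=f(H^{-1}x_{k+1})$.

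*Cold starts.* Now $x$ is fixed, and $\|\bar E\|\le1/(T(1-\rho))$. If $\Delta_{\rm bil}<0$, then $\operatorname{tr}[M(I-\bar E)]<0$ for all large $T$, uniformly in $\gamma$. The affine recursion for $z$ in (10) has a unique fixed point, because $M(I-\bar E)$ is invertible. Its linear part has trace greater than $2$, and hence an eigenvalue of modulus greater than $1$. Thus $z_k$ is unbounded for almost every $\alpha_0$. By (10), so is $w_T$. $\square$

## A.3 CONSTRUCTION OF THE LIMIT CYCLES

The next lemma lets us prescribe derivatives along a circle while keeping global bounds on them.

**Lemma A.1.** *Let $\mathcal O$ be a circle in a Euclidean space and let $n\in\{1,2\}$. Let $h_t(x)$ be scalar or vector valued, and smooth in $(t,x)$ for $t\in[0,1]$ and $x$ near $\mathcal O$. Suppose that $h_0=0$ and that the derivatives of $h_t$ of orders $0,\dots,n-1$ vanish on $\mathcal O$. Then for every $\delta>0$ there is a smooth $h$, supported within distance $\delta$ of $\mathcal O$, such that:*

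1. *$h=h_1$ in a neighborhood of $\mathcal O$;*
2. *for every $x$, there are $t\in[0,1]$ and $x'\in\mathcal O$ with $\|D^nh(x)-D^nh_t(x')\|\le\delta$.*

*Proof.* Let $d(x)$ be the distance to $\mathcal O$. Its square is smooth near $\mathcal O$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For small $b>0$, set
$$t(x)=\chi\big(\log d(x)/\log b\big),\qquad h(x)=h_{t(x)}(x),$$
with $t=1$ on $\mathcal O$. Then $h=h_1$ where $d\le b^2$, and $h$ extends by zero where $d\ge b$.

For $j=1,2$ we have $\|D^jt\|=O(d^{-j}/|\log b|)$. Taylor's theorem gives $\|\partial_t^iD_x^jh_t\|=O(d^{n-j})$ for $i,j\le n$. In the chain rule for $D^nh$, every term containing a derivative of $t(x)$ is therefore $O(1/|\log b|)$. The remaining term is $D_x^nh_t(x)$ at $t=t(x)$. It is within $O(b)$ of its value at the nearest point of $\mathcal O$. Take $b$ small enough. $\square$

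*Proof of Theorem 4.7.* We regard $\mathbb C$ and $\mathbb C^2$ as real spaces with inner product $\langle x,y\rangle=\operatorname{Re}x^*y$. Let $e_1$ be the first complex basis vector. We use the matrix
$$S(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\\sin\theta&(1+\sin^2\theta)/\cos\theta\end{pmatrix}.$$
It has determinant $1$ and trace $2/\cos\theta$. Its eigenvalues are $\ell_j^{\pm1}$ for $\theta=\theta_j$, and lie strictly between these values for $0\le\theta<\theta_j$.

Steps 1 and 2 each construct a validation loss $f$ and a preliminary training loss $L_1(w,z)$ with hyperparameter $z$. Let $C_1$ be its coupling matrix and $G(z)$ its limiting direction, which is smooth by the implicit function theorem. Items 1 and 2 of Assumption 4.1 will hold, and $C_1$ will be uniformly as close to the set of orthogonal matrices as we wish. Moreover, $r=1$ at the points $z=e^{i\vartheta}e_1$, and
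$$G(e^{i\vartheta}e_1)=e^{i\vartheta}p,\qquad\|p\|=1,\qquad c:=\langle p,ie_1\rangle\in(c_3,1).\tag{11}$$

*Step 1: the separable case.* Work in $\mathbb C^2$. Let $H^{-1}$ have matrix $S(\theta_1)$ in the basis $(e_1,e_2)$, and put $w^\circ=H^{-1}e_1=c_1e_1+s_1e_2$. Let $V$ have matrix $S(\theta_2)$ in the complex orthonormal basis $\big(w^\circ,\ i(s_1e_1-c_1e_2)\big)$. Both operators are Hermitian. Set
$$L_1=\tfrac12\langle w,Hw\rangle-\langle w,z\rangle,\qquad f=\tfrac12\langle w,Vw\rangle.$$
Then $C_1=I$ and $G(z)=VH^{-1}z$. Equation (11) holds with $p=c_2w^\circ+is_2(s_1e_1-c_1e_2)$ and $c=s_1s_2$. The inequality $c>c_3$ is the hypothesis $\Delta_{\rm sep}<0$.

*Step 2: the general case.* Work in $\mathbb C$ and take $f=\frac12\|w\|^2$. Since $\Delta_{\rm gen}<0$, there is $\theta\in(0,\theta_1)$ with $\sin\theta>c_3$. Let $S_t$ be the real-linear map with matrix $S(t\theta)$ in the real basis $(i,1)$. Let $U_t$ be multiplication by $e^{-it\theta}$. Then $S_ti=U_ti$.

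For $z=|z|e^{i\vartheta}\neq0$, put $\omega=e^{-i\vartheta}w-1$ and
$$h_t(w,z)=\tfrac12\langle\omega,(S_t-I)\omega\rangle-(|z|-1)\langle\omega,e^{-it\theta}-1\rangle.$$
This function and its gradient vanish on the circle $\{(e^{i\vartheta},e^{i\vartheta})\}$. At $(1,1)$ we have $d\omega=dw-i\operatorname{Im}dz$ and $d|z|=\operatorname{Re}dz$. Using $S_ti=U_ti$, we get
$$d(\nabla_wh_t)=(S_t-I)\,dw-(U_t-I)\,dz.$$
Since $h_t$ is invariant under simultaneous rotation of $w$ and $z$, the same formula holds elsewhere on the circle up to conjugation by a rotation.

Apply Lemma A.1 with $n=2$, and set $L_1=\frac12\|w\|^2-\langle w,z\rangle+h$. At every point, its Hessian in $w$ is within $\delta$ of a rotated $S_t$, and $C_1$ is within $\delta$ of some $U_t$. For small $\delta$, the Hessian has spectrum in $[1/\ell_1,\ell_1]$. At $z=e^{i\vartheta}$, the minimizer is $w=e^{i\vartheta}$, and $C_1=U_1$ there. Thus (11) holds with $p=e^{i\theta}$ and $c=\sin\theta$, whatever the value of $\delta$.

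*Step 3: making a circle invariant.* The rest of the proof is common to both cases. Define $\ell>1$ by $\ell+1/\ell=2/c$. Then $1\le1/c\le\ell<\ell_3$. Put $\mu=ie_1$ and $s=\sqrt{1-c^2}$. Write $p=c\mu+s\nu$ with $\nu$ a unit vector orthogonal to $\mu$, and put $\nu'=c\nu-s\mu$.

Let $\mathcal O=\{\sqrt c\,e^{i\vartheta}e_1\}$. Points near $\mathcal O$ have the form
$$\alpha=e^{i\vartheta}(\sqrt c\,e_1+\xi),\qquad\langle\xi,\mu\rangle=0,$$
where $\vartheta$ is the argument of the first coordinate of $\alpha$. The nearest point of $\mathcal O$ is $\alpha'=\sqrt c\,e^{i\vartheta}e_1$, so $\alpha-\alpha'=e^{i\vartheta}\xi$. For a constant $\Lambda$ chosen in Step 4, define a new family
$$h_t(\alpha)=te^{i\vartheta}\Big[\langle\nu,\xi\rangle(\nu'-\nu)+\tfrac\Lambda2\|\xi\|^2p\Big].$$
Apply Lemma A.1 with $n=1$, and set
$$\Psi(\alpha)=\frac{\alpha+h(\alpha)}{\sqrt c},\qquad\mathcal L_{\rm train}(w,\alpha)=L_1(w,\Psi(\alpha)).$$

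We check Assumption 4.1. On $\mathcal O$, the matrix $(I+Dh_t)/\sqrt c$ is conjugate by a rotation to
$$J_t=\frac{I+t(\nu'-\nu)\nu^\top}{\sqrt c},\qquad\text{with}\qquad J_t^{-1}=\sqrt c\Big(I-\frac{t}{1-t+tc}(\nu'-\nu)\nu^\top\Big).$$
On the real plane with basis $(\mu,\nu)$, the matrix of $J_1$ is $c^{-1/2}\begin{pmatrix}1&-s\\0&c\end{pmatrix}$. It has determinant $1$ and squared Frobenius norm $2/c$, so its singular values are $\ell^{\pm1/2}$. On the orthogonal complement, $J_1=c^{-1/2}I$.

It follows that $\|J_t^{\pm1}\|\le\sqrt\ell$ for $t=0,1$. The displayed formulas show that $J_t$ lies on the segment $[J_0,J_1]$ and $J_t^{-1}$ on the segment $[J_0^{-1},J_1^{-1}]$. The bound therefore holds for all $t\in[0,1]$.

Since $\ell<\ell_3$, sufficiently small tolerances in Lemma A.1 ensure that $C=C_1D\Psi$ has singular values in $[\ell_3^{-1/2},\ell_3^{1/2}]$. These tolerances do not depend on $\Lambda$. The matrix $C$ is a product of bounded Lipschitz maps, so it is Lipschitz. The bounds on the Hessian in $w$ are unchanged. In the case of Step 1, $C=D\Psi$ does not depend on $w$. All perturbations are supported away from the origin, so $w_\infty(0)=0=w^*$.

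The limiting direction is $F(\alpha)=D\Psi(\alpha)^\top G(\Psi(\alpha))$. Since $J_1^\top p=(p-s\nu)/\sqrt c=\sqrt c\,\mu$, we have $F(\alpha)=i\alpha$ on $\mathcal O$. Thus $\mathcal O$ is a periodic orbit, and $r=1$ on it.

*Step 4: making the circle attracting.* Let $F_0$ be the field defined near $\mathcal O$ by using $h_1$ with $\Lambda=0$ in place of $h$. It is smooth, and $F_0(\alpha')=i\alpha'$ is orthogonal to $\alpha-\alpha'$. Hence
$$\langle\alpha-\alpha',F_0(\alpha)\rangle\ge-A_3\|\xi\|^2$$
near $\mathcal O$, for some $A_3\ge0$. Choose $\Lambda=A_3+2$ before applying the cutoff in Step 3.

Where $h=h_1$, the term containing $\Lambda$ changes $\Psi$ by $O(\|\xi\|^2)$. It changes $D\Psi$ by
$$\Lambda c^{-1/2}(e^{i\vartheta}p)(\alpha-\alpha')^\top+O(\|\xi\|^2).$$
Since $G(\Psi(\alpha))=e^{i\vartheta}p+O(\|\xi\|)$, we obtain $F=F_0+\Lambda c^{-1/2}(\alpha-\alpha')+O(\|\xi\|^2)$. There is therefore $d_0>0$ such that, whenever $\|\alpha-\alpha'\|\le d_0$,
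$$\langle\alpha-\alpha',F(\alpha)\rangle\ge\|\alpha-\alpha'\|^2,\qquad\tfrac12\le r\le2.\tag{12}$$
In this tube, the distance to $\mathcal O$ decays exponentially along the flow.

*Step 5: trapping the iteration.* By (3), there is $\tau_*\in(0,1/4]$ such that $\varepsilon\tau\le\tau_*$ implies $\|\hat F-F\|\le d_0/4$ in the tube. In that case $\|\hat F\|\le A_4$ for a fixed $A_4$. For $\beta\le\min\{1/2,d_0^2/A_4^2\}$, inequality (12) gives
$$\operatorname{dist}(\alpha_+,\mathcal O)^2\le\|\alpha-\alpha'-\beta\hat F\|^2\le(1-2\beta)d_0^2+\tfrac12\beta d_0^2+\beta^2A_4^2\le d_0^2.$$
The iterates thus stay in the tube as long as $\varepsilon\tau\le\tau_*$.

For warm starts, initialize in the open set where $\operatorname{dist}(\alpha_0,\mathcal O)<d_0$ and $\tau_0<\tau_*$. Require also $\beta\le(1-\rho)\tau_*/(\ell_1\sqrt{\ell_3}A_4)$. Then (4) preserves $\tau_k\le\tau_*$ for every $T$ and $\gamma$.

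For cold starts, initialize with $\operatorname{dist}(\alpha_0,\mathcal O)<d_0$. In the tube, $\tau\le\|w_0\|+2$. By Lemma 4.3, $\varepsilon\tau\le\tau_*$ for every $\gamma$ once $T\ge(\|w_0\|+2)/((1-\rho)\tau_*)$.

In both cases $\|w_T-w^*\|\ge r-\varepsilon\tau\ge1/4$ at every outer step. Strong convexity of $f$ gives $\mathcal E_k\ge1/(32\ell_2)$. $\square$

*Proof of Corollary 4.8.* Combine the warm-start statements of Theorems 4.5, 4.6 and 4.7. $\square$
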